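# Beyond Bellman Closedness: Distributional Reinforcement Learning without Error Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning must store each return distribution with finitely many parameters. Standard projections make an error at every Bellman update, and these errors add up over the horizon. Bellman closed sketches such as moments make no such error, but we show that they are nearly blind to rare events. We then prove that neither cost is necessary. A deterministic projection onto $O(\epsilon^{-1}\log^4(1/\Delta)\log(T/\Delta))$ atoms keeps *every tail probability* within a factor $1+\epsilon$, up to a tolerance $\Delta$, through *any* sequence of $T$ Bellman or temporal-difference updates with bounded returns. This size is optimal up to logarithmic factors. Every Bellman unbiased sketch, and every continuous Bellman closed sketch, needs $\tilde\Omega(1/\Delta)$ parameters for the same guarantee, which is exponentially worse in $\log(1/\Delta)$. The method extends, with additive error, to the joint distribution function of vector-valued returns. With general value function approximation, $\tilde O(d_E/\epsilon)$ functions per step represent the return distributions of all state-action pairs, where $d_E$ is the eluder dimension.

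---

Distributional reinforcement learning (DistRL) estimates the law of the return and not only its mean (Bellemare et al., 2017; 2023). Much of its appeal lies in quantiles, failure probabilities and tail risks. An algorithm can keep only a finite summary of each law, and it builds each new summary from earlier ones. There are two established ways to do this.

**Projection after each update.** Categorical and quantile methods map every Bellman target back to $N$ atoms (Bellemare et al., 2017; Dabney et al., 2018). Each projection loses little, but the losses accumulate. For quantile projection, the worst-case error over horizon $H$ is of order $\min\{1,H/N\}$ times the range of the return.

**Exactly updatable statistics.** Rowland et al. (2019) call a sketch *Bellman closed* if it can be updated without error. Cho et al. (2025) add *Bellman unbiasedness*, which asks that the update can be estimated without bias from sampled transitions. Their characterizations lead to moments and exclude quantiles. The statistics that motivate DistRL thus appear to be the ones that cannot be propagated safely, and we ask:

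*Can a small representation keep every quantile and tail probability accurate through a long sequence of Bellman updates?*

We show that it can. We give up exactness and maintain a family of inequalities that both the Bellman update and our projection preserve. Errors then add up over the logarithmically many *scales* of the return axis, while the part that adds up over time is exponentially small. Our contributions are the following.

- We introduce the Local Moment Projection (`LMP`). With $\tilde O(1/\epsilon)$ atoms it approximates all tail probabilities to relative error $\epsilon$. The horizon, discount and step sizes enter only through the logarithm of the number of updates (Theorem 5.5).
- We prove that this size is optimal up to logarithms, and that closedness or unbiasedness has an exponential cost for rare events (Theorems 3.3 and 3.4).
- We derive guarantees for online temporal-difference (TD) learning and for general value function approximation (Theorems 5.6 and 5.7).

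## 1. Related Work

**Table 1.** Parameters per state for returns in $[0,1]$, horizon $H$ and tolerance $\Delta\le\epsilon^2$. The tasks are defined in Section 2. The first row is justified in Remark A.3.

| Representation | Rank error $\epsilon$ | All tails within a factor $1+\epsilon$ | $\mathrm{CVaR}_\alpha$ within $\epsilon$ for all $\alpha\ge\epsilon$ |
|---|---|---|---|
| Quantile projection | $\Omega(H/\epsilon)$ | $\Omega(H/\Delta)$ | $\Omega(H/\epsilon)$ |
| Any exact sketch, e.g. moments (new) | $\Omega(1/\epsilon^{2})$ | $\tilde\Omega(1/\Delta)$ | $\tilde\Omega(1/\epsilon)$ |
| Any continuous or $N$-bit sketch | $\Omega(1/\epsilon)$ | $\Omega(1/\epsilon)$ | $\Omega(1/\sqrt\epsilon)$ |
| `LMP` (ours) | $\tilde O(1/\epsilon)$ | $\tilde O(1/\epsilon)$ | $\tilde O(1/\sqrt\epsilon)$ |

**Distributional RL.** The error bounds for categorical and quantile projections carry a polynomial factor in the horizon, even after the return is normalized (Rowland et al., 2018; 2019; Marthe et al., 2023). Other representations include mean embeddings (Wenliang et al., 2024), multivariate particles (Wiltzer et al., 2024) and characteristic functions (Cai et al., 2026).

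The closest result is due to Bringas Miranda et al. (2026). They show that $N$ moments give Wasserstein-1 error $O(1/N)$ with no horizon factor, and that quantile projection does incur such a factor. Wasserstein accuracy does not control the probability of an event. Our guarantee implies their approximation rate up to logarithms, and Theorem 3.3 shows that no reconstruction from moments can match it.

**Quantile summaries and recombination.** Refining dyadic intervals according to their mass is the idea of the q-digest (Shrivastava et al., 2004) and its relative-error variant (Cormode et al., 2006). Merging such summaries relies on a common dyadic tree (see Agarwal et al., 2013), and adding a reward destroys that alignment.

Comparison-based summaries tolerate shifts (Manku et al., 1998; Domes and Veselý, 2026). However, the deterministic and relative-error ones grow with the logarithm of the number of items. Here the items are trajectories, so that logarithm can be linear in $H$. Approximate counting by dynamic programming likewise pays for the number of stages (Gopalan et al., 2011). Trimming without accumulation is known for the set of subset sums (Kellerer et al., 2003).

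Matching moments on small patches is the recombination method of Litterer and Lyons (2012), whose analysis uses the smoothing effect of a diffusion. We combine it with mass-adaptive refinement. What is new is the invariant of Section 5, which needs neither smoothing nor contraction.

**General value function approximation.** Wang et al. (2020) study function classes that contain all Bellman backups and have bounded eluder dimension (Russo and Van Roy, 2013). Cho et al. (2025) extend this assumption to several moments. We need only its first-moment case.

## 2. Preliminaries

**Episodic MDP.** An episodic MDP has countable state and action spaces, horizon $H$, kernels $\mathbb P_h$ and rewards $r_h\in[0,1/H]$. Returns therefore lie in $[0,1]$. We write $\eta_h^\pi(s,a)$ for the law of the return from step $h$ under a Markov policy $\pi$.

**Sequences of Bellman updates.** Our main result holds in a more general setting, with returns in $[0,1]^d$. Let $s$ range over a countable index set and let $\mathcal B_{r,\gamma}(z)=r+\gamma z$. For $t=1,\dots,T$, let $Q_t(s)$ be any distribution over triples $(s',r,\gamma)$ with $r\in\mathbb R^d$ and $\gamma\in[0,1]$. The *exact iterates* are

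$$\eta_t(s)=(\mathcal T_t\eta_{t-1})(s):=\mathbb E_{(s',r,\gamma)\sim Q_t(s)}\big[(\mathcal B_{r,\gamma})_\#\eta_{t-1}(s')\big].\tag{1}$$

We assume only that returns stay in range. That is, there are closed sets $R(s)\subseteq[0,1]^d$ such that $\eta_0(s)$ is supported on $R(s)$, and $r+\gamma R(s')\subseteq R(s)$ almost surely under each $Q_t(s)$.

Equation (1) covers episodic and discounted dynamic programming. It also covers TD learning: a step of size $\alpha$ puts mass $1-\alpha$ on $(s,0,1)$ and mass $\alpha$ on the observed transition.

**Measures of accuracy.** Write $F_\eta(b)=\eta(Z\le b)$, with the inequality taken coordinatewise.

**Definition 2.1.** Two distributions on $[0,1]$ are **$(\epsilon,\Delta)$-close** if, for both orderings $(\mu,\mu')$ of the pair and all $b\in\mathbb R$,

$$\mu(Z\le b)\le(1+\epsilon)\,\mu'(Z\le b+\Delta)+\Delta,\qquad \mu(Z\ge b)\le(1+\epsilon)\,\mu'(Z\ge b-\Delta)+\Delta .$$

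Two distributions on $[0,1]^d$ have **rank error** at most $\epsilon$ at resolution $\Delta$ if $F_\mu(b)\le F_{\mu'}(b+\Delta\mathbf 1)+\epsilon$ for both orderings and all $b$.

Closeness implies rank error $\epsilon+\Delta$ and Wasserstein-1 distance $O(\epsilon+\Delta)$. Our upper bounds are polylogarithmic in $1/\Delta$, so $\Delta$ may be thought of as machine precision. If both distributions lie on a grid of spacing larger than $\Delta$, the shift of $b$ can be dropped.

**Additional notation.** We write $\eta(f)=\int f\,d\eta$. For $d=1$, the lower partial moments are $L_m(\eta,b)=\mathbb E_\eta(b-Z)_+^m$, with $L_0(\eta,b)=\eta(Z<b)$. The conditional value at risk is $\mathrm{CVaR}_\alpha(\eta)=\max_{b\in[0,1]}\{b-L_1(\eta,b)/\alpha\}$, and the maximum is attained at some $b$ with $\eta(Z<b)\le\alpha$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of logarithms of $T$, $1/\epsilon$ and $1/\Delta$. All proofs are in Appendix B.

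## 3. Statistical Functionals and Their Limits

This section determines what exactness costs. We take $d=1$ and use undiscounted updates, as Cho et al. (2025) do.

### 3.1 Bellman Closedness and Unbiasedness

A *sketch* is a map $\psi$ from distributions to $\mathbb R^N$. We call it *continuous* if it is continuous on the simplex of distributions over each finite set. A *decoder* is an arbitrary function of the sketch.

**Definition 3.1** (Rowland et al., 2019; Cho et al., 2025). A sketch is **Bellman closed** if the sketch of every Bellman target is determined by the transition law, the rewards and the sketches at the next states. It is **Bellman unbiased** if there are $k$ and $\phi$ such that

$$\psi\Big(\sum_ip_i\mu_i\Big)=\mathbb E\,\phi\big(\psi(\mu_{I_1}),\dots,\psi(\mu_{I_k})\big)$$

for every finite mixture, where $I_1,\dots,I_k$ are independent draws from $p$.

We call a sketch **exact** if it is Bellman unbiased, or if it is Bellman closed and continuous. This includes every finite list of expectations, such as moments, categorical statistics and values of the characteristic function. Nonlinear exact sketches turn out to have the same blind spots as linear ones.

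**Lemma 3.2.** *Let $\psi$ be an exact sketch of dimension $N$ and let $X\subset[0,1]$ be finite. The space $E$ of signed measures on $X$ with total mass zero has a subspace $V$ of codimension at most $N$ with the following property. If $\mu,\mu'$ have full support on $X$ and $\mu-\mu'\in V$, then $\psi(\mu)=\psi(\mu')$.*

### 3.2 The Price of Exactness

**Theorem 3.3.** *Let $\psi$ be an exact sketch of dimension $N$, and let the integer $M\ge9$ satisfy $2^M>(1+2M^3)^N$. There are distributions $\mu,\mu'$ on $\{0,1/M,\dots,1\}$ and a grid point $b$ such that*

$$\psi(\mu)=\psi(\mu'),\qquad F_\mu(b)\ge\frac1{2M},\qquad F_{\mu'}(b)\le\frac2{M^3}.$$

*Hence a decoder that always returns a $(1,\Delta)$-close distribution requires $N=\Omega\big(\frac{1}{\Delta\log(1/\Delta)}\big)$. A decoder that returns $\mathrm{CVaR}_\alpha$ within $\epsilon$ for all $\alpha\ge\epsilon$ requires $N=\Omega\big(\frac1{\epsilon\log(1/\epsilon)}\big)$.*

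So an exact sketch cannot estimate a tail probability of order $1/(N\log N)$ within any constant factor.

### 3.3 Limits of Arbitrary Sketches

**Theorem 3.4.** *For every integer $m\ge0$ there is $c_m>0$ with the following property. Let $\psi$ be a continuous sketch of dimension $N$, or a map that takes at most $2^N$ values. There are distributions $\mu,\mu'$ on a grid of spacing at least $c_m/N$ such that $\psi(\mu)=\psi(\mu')$ and*

$$\sup_{b\in[0,1]}|L_m(\mu,b)-L_m(\mu',b)|\ge c_mN^{-m-1}.$$

*If $\psi$ is exact, the right side can be replaced by $c_mN^{-m-1/2}$.*

The first bound concerns the storage of a single distribution. We now show that it can be attained, up to logarithms, along an entire sequence of updates.

## 4. `LMP`: Local Moment Projection

**Overview.** The projection preserves a few moments on every dyadic box that is large or has enough mass nearby. In one dimension, "enough" is measured against the mass of the adjacent tails. The boxes are chosen anew after each update.

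**Parameters.** Fix $\epsilon\in(0,1]$, $\Delta\in(0,1/2]$ and $T\ge1$. After decreasing $\Delta$ by a factor less than two, we may assume $\Delta=30\cdot2^{-J}$ for an integer $J$. Set

$$\kappa=\frac\Delta5=6\cdot2^{-J},\qquad \tau=\frac{\epsilon}{8\cdot49^dJ^d(J+1)},\qquad q=\Big\lceil\log_2\frac{8d(T+1)J^d}{\kappa}\Big\rceil,\qquad \xi=4d\,2^{-q}.$$

These choices ensure $J^d(T+1)\xi\le\kappa/2$.

**Active boxes.** For $0\le j\le J$, partition $[0,1]$ into half-open intervals of length $2^{-j}$, the last one closed. A *dyadic box* is a product of $d$ such intervals, possibly of different lengths. The *neighborhood* $B^*$ of a box $B$ is the union of the boxes of the same shape whose index differs from that of $B$ by at most $84$ in each coordinate. For a distribution $\nu$, define the threshold

$$\theta_\nu(B)=\begin{cases}\tau\big(\min\{\nu(\text{left of }B^*),\ \nu(\text{right of }B^*)\}+\kappa\big),&d=1,\\ \tau,&d\ge2.\end{cases}$$

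**Definition 4.1.** A dyadic box $B$ is **active** for $\nu$ if $\mathrm{vol}(B)\ge\tau$ or $\nu(B^*)>\theta_\nu(B)$. A distribution $\mu$ on $[0,1]^d$ is a **compression** of $\nu$ if $\mu(p\mathbf 1_B)=\nu(p\mathbf 1_B)$ for every active $B$ and every polynomial $p$ of degree less than $q$ in each coordinate.

**Lemma 4.2.** *Every $\nu$ has a compression that consists of at most $N$ atoms from the support of $\nu$, where $N=338\,qJ(J+1)/\tau$ for $d=1$ and $N=(169\,q(J+1))^d/\tau$ for $d\ge2$.*

`LMP` returns such a compression. The algorithm is

$$\hat\eta_0(s)=\texttt{LMP}(\eta_0(s)),\qquad\hat\eta_t(s)=\texttt{LMP}\big((\mathcal T_t\hat\eta_{t-1})(s)\big).\tag{2}$$

The error analysis allows any compression supported on $R(s)$ in place of `LMP`. In particular, states that were not updated need not be projected again.

## 5. Theoretical Analysis

We compare distributions through smooth windows of all positions and widths. Let $\chi$ be the convolution of $\mathbf 1_{[-3/2,3/2]}$ with $q$ uniform densities on $[-\frac1{2q},\frac1{2q}]$, a standard cutoff function (Hörmander, 1983, Chapter 1). It is even, takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $a\in\mathbb R^d$ and $\ell\in(0,\infty)^d$, put

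$$g_{a,\ell}(z)=\prod_i\chi\Big(\frac{z_i-a_i}{\ell_i}\Big),\qquad C_{a,\ell}=\prod_i[a_i-\ell_i,a_i+\ell_i],$$

so that $\mathbf 1_{C_{a,\ell}}\le g_{a,\ell}\le\mathbf 1_{C_{a,2\ell}}$. The number of doublings that make a window large is

$$k(\ell)=\min\Big\{k\in\mathbb Z_{\ge0}:\ \prod_i\min\{1,2^k\ell_i/12\}\ge\tau\Big\}.$$

This is nonincreasing in each $\ell_i$ and at most $J+1$ on $[\kappa,\infty)^d$. If $k(\ell)\ge1$, then $k(2\ell)=k(\ell)-1$. Finally, let

$$D_\eta(a)=\begin{cases}2\big(\min\{\eta(Z\le a),\eta(Z\ge a)\}+\kappa\big),&d=1,\\ 1,&d\ge2.\end{cases}$$

**Definition 5.1** (Faithfulness). A distribution $\mu$ is **$\omega$-faithful** to $\eta$ if, for all $a\in\mathbb R^d$ and $\ell\in[\kappa,\infty)^d$,

$$\eta(C_{a,\ell})\le\mu(g_{a,\ell})+k(\ell)\,\tau D_\eta(a)+\omega,\tag{F1}$$

$$|\eta(g_{a,\ell})-\mu(g_{a,\ell})|\le49^d\,k(\ell)\,\tau D_\eta(a)+\omega.\tag{F2}$$

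Condition (F2) is the accuracy we want. Condition (F1) says that true mass cannot hide where the approximation has little. In the next three lemmas, all distributions lie on $[0,1]^d$.

**Lemma 5.2** (Bellman updates). *If $\mu(s)$ is $\omega$-faithful to $\eta(s)$ for all $s$, then $(\mathcal T_t\mu)(s)$ is $\omega$-faithful to $(\mathcal T_t\eta)(s)$ for all $s$.*

**Lemma 5.3** (Readout). *Let $\mu$ be $\omega$-faithful to $\eta$, where $J^d\omega\le\kappa/2$. If $d\ge2$, their rank error at resolution $\Delta$ is at most $\epsilon+\Delta$. If $d=1$, they are $(\epsilon,\Delta)$-close, and for all integers $m\ge1$ and all $b\in[0,1]$,*

$$|L_m(\eta,b)-L_m(\mu,b)|\le C_m\big(\epsilon^{m+1}\min\{\eta(Z<b),\mu(Z<b)\}+\Delta\big),\tag{3}$$

*where $C_m$ depends only on $m$.*

**Lemma 5.4** (Compression). *Let $\nu$ be $\omega$-faithful to $\eta$, where $J^d\omega\le\kappa/2$. Then every compression of $\nu$ is $(\omega+\xi)$-faithful to $\eta$.*

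Lemma 5.4 is the main step. A compression can change the integral of a window by order $\tau$, yet the slack grows only by $\xi$, which is exponentially small in $q$. The reason is a dichotomy. If all boxes under a window are active, its integral is almost unchanged. Otherwise there is little mass nearby, and we derive the bound afresh from the window twice as wide. The new error then replaces the old one and is not added to it.

**Theorem 5.5** (Main result). *For every sequence of updates (1), every $t\le T$ and every $s$, the iterates (2) satisfy the following.*

1. *If $d=1$, then $\hat\eta_t(s)$ has*
$$N=O\Big(\frac1\epsilon\,\log^4\frac1\Delta\,\log\frac T\Delta\Big)$$
*atoms and is $(\epsilon,\Delta)$-close to $\eta_t(s)$. The pair satisfies (3), and for all $\alpha\in(0,1]$,*
$$|\mathrm{CVaR}_\alpha(\hat\eta_t(s))-\mathrm{CVaR}_\alpha(\eta_t(s))|\le C_1(\epsilon^2+\Delta/\alpha).$$
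2. *If $d\ge2$, then $\hat\eta_t(s)$ has $O_d\big(\epsilon^{-1}\log^{2d+1}(1/\Delta)\log^d(T/\Delta)\big)$ atoms, and its rank error to $\eta_t(s)$ at resolution $\Delta$ is at most $\epsilon+\Delta$.*
3. *The two distributions have the same moments of degree less than $q$, and in particular the same mean.*

By Theorem 3.4 and Remark A.2, one representation is thus optimal up to logarithms for quantiles and for lower partial moments of every order. The exponent of $1/\epsilon$ does not depend on $d$.

The theorem is deterministic, so $Q_t$ may depend on data and on earlier iterates. By part 3, an agent that selects actions from the means behaves exactly as it would with uncompressed distributions.

For discounted policy evaluation, $T=\lceil\log(1/\Delta)/(1-\gamma)\rceil$ exact updates bring any initial distribution within $\Delta$ of the fixed point in the Wasserstein-$\infty$ distance. Applying the theorem to the most recent $T$ updates shows that every later iterate is $(\epsilon,2\Delta)$-close to the fixed point. The dependence on $1/(1-\gamma)$ is therefore logarithmic.

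**Online learning.** Fix a policy in a finite episodic MDP, possibly with random rewards. For each $(h,s)$ the learner receives $n$ transitions $(r_i,s_i')$ drawn under that policy, all independent. It starts from $\delta_0$, goes through $h=H,\dots,1$, and uses each sample once:

$$\hat\eta(h,s)\leftarrow\texttt{LMP}\Big(\big(1-\tfrac1i\big)\,\hat\eta(h,s)+\tfrac1i\,(\mathcal B_{r_i,1})_\#\hat\eta(h+1,s_i')\Big).$$

**Theorem 5.6.** *Take $T=nH$, so that the learner stores $\tilde O(1/\epsilon)$ atoms for each $(h,s)$. Let $F$ and $\hat F$ be the true and learned distribution functions at a given $(h,s)$, and fix $b$ with $p=F(b-\Delta)>0$. If $n\ge3\log(2/\delta)/(p\epsilon^2)$, then with probability at least $1-\delta$,*

$$(1-2\epsilon)F(b-\Delta)-\Delta\le\hat F(b)\le(1+3\epsilon)F(b+\Delta)+\Delta .$$

The number of samples per pair $(h,s)$ is that of estimating a single Bernoulli probability $p$. The learner does not need to know $b$ in advance.

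**General value function approximation.** In a large state space we cannot store atoms for each state. Different states also have different active intervals, so it is not clear that a short common list of statistics exists. The eluder dimension provides one.

Recall that $\dim_E(\mathcal F,\lambda_0)$ is the length of the longest sequence $x_1,x_2,\dots$ of state-action pairs such that, for some $\lambda\ge\lambda_0$, each $i$ admits $f,f'\in\mathcal F$ with $\sum_{j<i}(f-f')(x_j)^2\le\lambda^2$ and $|(f-f')(x_i)|>\lambda$.

**Theorem 5.7.** *Consider an episodic MDP with deterministic rewards in which $r_h+\mathbb P_hV\in\mathcal F$ for all $h$ and all $V:\mathcal S\to[0,1]$. Take $T=2H$ and $d_E=\max\{1,\dim_E(\mathcal F,\tau\kappa)\}$, and fix a Markov policy $\pi$. For each $h$ there is a list of $\tilde O(d_E/\epsilon)$ intervals and members of $\mathcal F$ with the following property. For every $(s,a)$, a distribution $(\epsilon,\Delta)$-close to $\eta_h^\pi(s,a)$ can be decoded from the intervals and the values of the listed functions at $(s,a)$. Each listed function has the form $r_h+\mathbb P_hV$, where $V$ is computed from the representation at step $h+1$.*

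Each listed function is an ordinary regression target with unbiased samples. This does not contradict Theorem 3.3, because the statistics are chosen anew at each step and depend on the problem.

## 6. Conclusions

Closedness and unbiasedness are not needed to stop approximation errors from accumulating, and for rare events they have an exponential cost. Up to logarithms, carrying a return distribution through any number of Bellman updates takes no more space than storing it once.

Three limitations remain. We have not optimized the constants or the logarithmic factors. Theorem 5.7 concerns representation with exact regression and is not a regret bound. Finally, (1) covers evaluation and Markov action selection, but not the optimization of a risk measure over policies that depend on the accumulated reward.

# Appendix

## A. Pseudocode of `LMP` and Technical Remarks

**Algorithm 1.** `LMP` for a finitely supported $\nu$ and $d=1$.

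1. Find the active intervals that contain an atom of $\nu$.
2. Assign each atom to the smallest active interval that contains it.
3. While some interval has $q+1$ atoms $z_0,\dots,z_q$ assigned to it, find $c\ne0$ with $\sum_ic_iz_i^j=0$ for $0\le j<q$. Move the weights of these atoms in direction $c$ until one of them vanishes, and delete that atom.
4. Return the remaining atoms.

**Remark A.1** (Running time). Dyadic intervals are nested or disjoint, so each group in step 2 lies entirely inside or entirely outside each active interval. Step 3 therefore preserves all required moments. For $n$ input atoms, step 1 inspects at most $n(J+1)$ intervals, using sorting and prefix sums. Each deletion costs $O(q^3)$. The total is $\tilde O(n\log n)$ arithmetic operations.

**Remark A.2** (Finite precision). Suppose each $R(s)$ is a box with a corner at the origin. A window with $\ell\in[\kappa,\infty)^d$ is $(2qd/\kappa)$-Lipschitz in the supremum norm. Rounding atoms downward and rounding weights, both to $O_d(\log(TN/\Delta))$ bits, thus changes each window integral by at most $\xi$. This adds $\xi$ to the slack at each step, which is absorbed by increasing $q$ by one. Parts 1 and 2 of Theorem 5.5 therefore hold with $\tilde O(1/\epsilon)$ bits per state, which is the second model in Theorem 3.4.

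**Remark A.3** (Quantile projection). Consider a chain in which each of $H$ steps ends the episode with reward $1$ with probability $1/(4N)$, and otherwise pays $0$. This is the undiscounted form of an example of Bringas Miranda et al. (2026). Projection onto $N$ midpoint quantiles returns $\delta_0$ at every step. The true return equals $1$ with probability $1-(1-\frac1{4N})^H=\Omega(\min\{1,H/N\})$. This gives the first row of Table 1, with $\alpha=1$ in the last column.

## B. Proof

### Proof of Lemma 3.2

The argument is a standard one for congruences of convex sets (compare Sokolova and Woracek, 2015). For either kind of exact sketch, $\psi(\lambda\mu+(1-\lambda)\nu)$ is determined by $\lambda$, $\psi(\mu)$ and $\psi(\nu)$. An unbiased sketch is also continuous, because taking point masses for the $\mu_i$ shows that it is a polynomial on the simplex over $X$.

Let $V$ be the span of all differences $\sigma=\mu-\mu'$ of distributions on $X$ with $\psi(\mu)=\psi(\mu')$. Take one such difference, a distribution $\rho$ of full support, and $0<\lambda<\min_z\rho(z)$. We can write $\rho=\lambda\mu'+(1-\lambda)\nu$ for a distribution $\nu$. Then $\rho+\lambda\sigma=\lambda\mu+(1-\lambda)\nu$, so $\psi(\rho+\lambda\sigma)=\psi(\rho)$. The same holds for $-\sigma$.

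Moving successively along a basis of $V$ made of such differences shows that $\psi$ is locally constant on the full-support distributions in $\rho+V$. This set is convex, so $\psi$ is constant on it.

Let $W$ be a complement of $V$ in $E$. By the definition of $V$, the map $\psi$ is injective on a small ball in $\rho+W$. A continuous injection of such a ball into $\mathbb R^N$ requires $\dim W\le N$, by the Borsuk–Ulam theorem. ∎

### Proof of Theorem 3.3

We use a pigeonhole argument in the style of partial coloring (Beck, 1981). Apply Lemma 3.2 to $X=\{0,1/M,\dots,1\}$ and give $E$ the $\ell_1$ norm. For $S\subseteq X\setminus\{1\}$, let

$$\sigma_S=\frac1{2M}\sum_{z\in S}(\delta_z-\delta_1),$$

which has norm at most $1$. Put $\beta=M^{-3}$. By comparing volumes, the unit ball of $E/V$ contains at most $(1+2/\beta)^N<2^M$ points at pairwise distances greater than $\beta$. Hence there are $S\ne S'$ and $\rho\in E$ with

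$$\|\rho\|_1\le\beta,\qquad\sigma_S-\sigma_{S'}+\rho\in V.$$

After removing common elements we may assume $S\cap S'=\emptyset$. By symmetry, we may also assume that the least element $b$ of $S\cup S'$ belongs to $S$. With $U$ uniform on $X$, define

$$\mu=\frac1{2M}\sum_{z\in S}\delta_z+\rho_++\beta U+c\,\delta_1,\qquad\mu'=\frac1{2M}\sum_{z\in S'}\delta_z+\rho_-+\beta U+c'\delta_1,$$

where $c,c'\ge0$ make the total masses equal to one. Both have full support, and $\mu-\mu'=\sigma_S-\sigma_{S'}+\rho$. So $\psi(\mu)=\psi(\mu')$, while $F_\mu(b)\ge1/(2M)$ and $F_{\mu'}(b)\le2\beta$.

For the two consequences, we may assume $\Delta$ and $\epsilon$ are small enough that $M\ge9$ below. In each case we show that the pair $\mu,\mu'$ cannot exist, which forces $N\ge M/\log_2(1+2M^3)$.

First let $M=\lfloor1/(12\Delta)\rfloor$. If one distribution is $(1,\Delta)$-close to both $\mu$ and $\mu'$, then

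$$\frac1{2M}\le F_\mu(b)\le4F_{\mu'}(b+2\Delta)+3\Delta\le\frac8{M^3}+\frac1{4M},$$

which is false for $M\ge9$.

Next let $M=\lfloor1/(4\epsilon)\rfloor$ and $\alpha=1/(2M)\ge\epsilon$. Then $\mathrm{CVaR}_\alpha(\mu)\le b$, while

$$\mathrm{CVaR}_\alpha(\mu')\ge\Big(b+\frac1M\Big)\Big(1-\frac{2\beta}\alpha\Big)\ge b+\frac1M-\frac4{M^2}>b+2\epsilon .$$

No single estimate is within $\epsilon$ of both. ∎

### Proof of Theorem 3.4

We follow the usual methods for nonlinear widths (DeVore et al., 1989) and linear sketches (Ganguly, 2008). Place $M$ consecutive blocks of $m+2$ points on the grid of spacing $w=1/(M(m+2))$. Denote the points of block $i$ by $z_{i,0}<\dots<z_{i,m+1}$, and let

$$\sigma_i=2^{-m}\sum_{j=0}^{m+1}(-1)^j\binom{m+1}j\delta_{z_{i,j}},\qquad b_i=z_{i,0}+w/2 .$$

The positive and negative parts of $\sigma_i$ have mass one, and $\sigma_i$ annihilates polynomials of degree at most $m$. Thus $L_m(\sigma_{i'},b_i)$ equals $(w/4)^m$ if $i'=i$ and $0$ otherwise.

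For $v\in\mathbb R^M$ with $\|v\|_1=1$, let $\mu_v=\sum_i(v_i\sigma_i)_+$. This is a distribution that depends continuously on $v$, and $\mu_v-\mu_{-v}=\sum_iv_i\sigma_i$. Hence $L_m$ separates $\mu_v$ from $\mu_{-v}$ by $\|v\|_\infty(w/4)^m$.

*Continuous sketches.* Take $M=N+1$. The Borsuk–Ulam theorem gives $v$ with $\psi(\mu_v)=\psi(\mu_{-v})$, and $\|v\|_\infty\ge1/M$.

*At most $2^N$ values.* Take $M=N+1$. Two distinct $v,v'\in\{\pm1/M\}^M$ have $\psi(\mu_v)=\psi(\mu_{v'})$. Since $\mu_v-\mu_{v'}=\sum_{i:v_i\ne v_i'}v_i\sigma_i$, the gap is $(w/4)^m/M$.

*Exact sketches.* Take $M=2N$, and let $V$ be as in Lemma 3.2. The orthogonal projector $P$ onto $\{v:\sum_iv_i\sigma_i\in V\}$ has rank at least $N$, so $P_{ii}\ge1/2$ for some $i$. The vector $Pe_i$ has $i$-th entry $P_{ii}$ and $\ell_1$ norm at most $\sqrt{MP_{ii}}$. Normalizing it gives $v$ with $\|v\|_1=1$ and $\|v\|_\infty\ge1/(2\sqrt N)$. With $U$ uniform on the grid, the distributions $(\mu_{\pm v}+U)/2$ have the same sketch, and their gap is at least $(w/4)^m/(4\sqrt N)$. ∎

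The remaining lower bounds in Table 1 follow from the cases $m=0$ and $m=1$. If one distribution has rank error $\epsilon$ to two distributions on a grid of spacing more than $2\Delta$, then their distribution functions differ by at most $2\epsilon$. If the spacing is smaller, then $N=\Omega(1/\Delta)$ already. For CVaR, use $L_1(\eta,b)=\sup_{\alpha\in(0,1]}\alpha(b-\mathrm{CVaR}_\alpha(\eta))$. It shows that agreement of $\mathrm{CVaR}_\alpha$ within $2\epsilon$ for all $\alpha\ge\epsilon$ implies agreement of $L_1$ within $2\epsilon$.

### Proof of Lemma 4.2

There are $(J+1)^d$ shapes of boxes. A shape of volume at least $\tau$ has at most $1/\tau$ boxes. Consider any other shape.

If $d\ge2$, each point lies in at most $169^d$ neighborhoods of this shape. Hence at most $169^d/\tau$ boxes have $\nu(B^*)>\tau$.

If $d=1$, an active interval of this length satisfies

$$\nu(B^*)>\tau\big(\nu(\text{left of }B^*)+\kappa\big)\tag{4}$$

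or the mirror image of (4). Intervals whose indices agree modulo $169$ have disjoint neighborhoods. Scan one residue class from left to right. The mass seen so far, plus $\kappa$, starts at $\kappa$ and never exceeds $1+\kappa$. It grows by a factor of at least $1+\tau$ across each neighborhood that satisfies (4). The number of such neighborhoods is therefore at most $\log_2(1+1/\kappa)/\log_2(1+\tau)\le J/\tau$. Summing over both sides and all residues gives at most $338J/\tau$ active intervals of this length.

Each active box imposes $q^d$ linear constraints. We now use the Richter–Tchakaloff theorem (Richter, 1957; Bayer and Teichmann, 2006): given $n$ integrable functions on a probability space, some nonnegative measure with at most $n$ atoms in that space has the same $n$ integrals. Apply it to $\nu$ on its support. The whole cube is active, so the resulting measure has mass one. ∎

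### Proof of Lemma 5.2

First consider a single map $\mathcal B_{r,\gamma}$. If $\gamma=0$, both pushforwards equal $\delta_r$, and every distribution is $0$-faithful to itself.

If $\gamma>0$, put $a'=(a-r)/\gamma$. The map pulls $g_{a,\ell}$ back to $g_{a',\ell/\gamma}$ and $C_{a,\ell}$ back to $C_{a',\ell/\gamma}$. Moreover, $D_{(\mathcal B_{r,\gamma})_\#\eta}(a)=D_\eta(a')$. Since $\ell/\gamma\in[\kappa,\infty)^d$ and $k(\ell/\gamma)\le k(\ell)$, both (F1) and (F2) hold for the pushforwards.

Now average over $Q_t(s)$. The integrals are linear in the distributions and $D_\eta(a)$ is concave in $\eta$, so both inequalities are preserved. ∎

### Proof of Lemma 5.3

We write step functions as superpositions of windows, as in Calderón's reproducing formula. Let $A_m=\int_1^5\chi(u-3)u^{-m-1}du>0$, and note that $A_0\ge\int_2^4du/u=\ln2$. For $b,z\in[0,1]$, define with one-dimensional windows

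$$\varphi_b(z)=\frac1{A_0}\int_\kappa^2g_{b+\Delta-3\ell,\ell}(z)\,\frac{d\ell}\ell .$$

The total weight of this superposition is at most $\log_2(2/\kappa)\le J$.

Put $y=b+\Delta-z\le2$. If $y\le\kappa$, then $\varphi_b(z)=0$. Otherwise the substitution $u=y/\ell$ gives $\varphi_b(z)=A_0^{-1}\int_1^{y/\kappa}\chi(u-3)\,du/u$. This equals $1$ when $y\ge5\kappa=\Delta$. It is at least $1/2$ when $y\ge3\kappa$, because $\chi$ is even and $1/u$ decreases. Hence

$$\mathbf 1\{z\le b\}\le\varphi_b(z)\le\mathbf 1\{z\le b+\Delta\},\qquad\mathbf 1\{z\le b+\Delta-3\kappa\}\le2\varphi_b(z).\tag{5}$$

*The case $d\ge2$.* It suffices to consider $b\in[0,1]^d$. The function $\prod_i\varphi_{b_i}(z_i)$ is a superposition of windows of total weight at most $J^d$. By (F2), its integrals under $\eta$ and $\mu$ differ by at most $J^d(49^d(J+1)\tau+\omega)\le\epsilon+\Delta$. The first part of (5) gives the claim.

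*Closeness for $d=1$.* Every window in $\varphi_b$ has center $a\le b+\Delta-3\kappa$. By (5), $D_\eta(a)\le4\eta(\varphi_b)+2\kappa$. So (F2) gives

$$|\eta(\varphi_b)-\mu(\varphi_b)|\le\frac\epsilon8\big(4\eta(\varphi_b)+2\kappa\big)+J\omega\le\frac\epsilon2\,\eta(\varphi_b)+\kappa .$$

Using (5) and $(1-\epsilon/2)^{-1}\le1+\epsilon$, we obtain

$$F_\mu(b)\le(1+\epsilon)F_\eta(b+\Delta)+\kappa,\qquad F_\eta(b)\le(1+\epsilon)F_\mu(b+\Delta)+2\kappa.\tag{6}$$

These inequalities are trivial for $b\notin[0,1]$. Faithfulness is invariant under the reflection $z\mapsto1-z$, so the mirror images of (6) hold for upper tails. This proves closeness.

*Partial moments.* For $m\ge1$ and $b,z\in[0,1]$, the same substitution gives

$$(b-z)_+^m=\frac1{A_m}\int_0^1g_{b-3\ell,\ell}(z)\,\ell^{m-1}d\ell .$$

The range $\ell<\Delta$ contributes at most $\Delta/A_m$ to the error. For $\ell\ge\Delta$, (F2) bounds the error of the window by $98\,k(\ell)\,\tau\,(F_\eta(b-3\Delta)+\kappa)+\omega$. In one dimension, $k(\ell)$ is the number of integers $i\ge0$ with $2^i\ell<12\tau$, so

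$$\int_0^\infty k(\ell)\,\ell^{m-1}d\ell=\frac1m\sum_{i\ge0}(12\tau2^{-i})^m\le2(12\tau)^m .$$

The total error is therefore $O_m(\tau^{m+1}F_\eta(b-3\Delta)+\Delta)$. Finally, $\tau\le\epsilon$, and $F_\eta(b-3\Delta)\le\min\{\eta(Z<b),\,2\mu(Z<b)+\Delta\}$ by (6). This proves (3). ∎

### Proof of Lemma 5.4

Let $\mu$ be a compression of $\nu$. The terms "active" and "inactive" refer to $\nu$.

*Step 1: inactive boxes stay light.* We claim that

$$\mu(B)\le\theta_\nu(B)\quad\text{for every inactive dyadic box }B.\tag{7}$$

We have $\nu(B)\le\nu(B^*)\le\theta_\nu(B)$. Go from the whole cube down to $B$ by halving one side at a time, and let $A$ be the first box with $\nu(A)\le\theta_\nu(B)$.

If $A$ is the cube, it is active. Otherwise its predecessor lies in $A^*$, so $\nu(A^*)>\theta_\nu(B)$. Since $A^*\supseteq B^*$, we have $\theta_\nu(A)\le\theta_\nu(B)$, and $A$ is again active. In both cases $\mu(B)\le\mu(A)=\nu(A)\le\theta_\nu(B)$.

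*Step 2: cells.* Fix $a\in\mathbb R^d$ and $\ell\in[\kappa,\infty)^d$, and write $g=g_{a,\ell}$ and $D=D_\eta(a)$. Let $w_i$ be the largest number $2^{-j}$, $0\le j\le J$, that is at most $\ell_i/6$. It exists because $\ell_i\ge\kappa$. Either $w_i=1$ or $w_i>\ell_i/12$.

Call a dyadic box of shape $w$ a *cell* if it meets $C_{a,2\ell}$. In each coordinate with $w_i<1$ we have $4\ell_i<48w_i$ and $7\ell_i<84w_i$. Hence there are at most $49^d$ cells, and every cell $B$ satisfies

$$B^*\supseteq C_{a,5\ell}\cap[0,1]^d.\tag{8}$$

Since $B^*$ is a union of boxes of shape $w$, it then contains every cell.

*Step 3: all cells are active.* Differentiating a convolution with one of the uniform densities in $\chi$ gives $q$ times a difference of two translates. So $\|\chi^{(j)}\|_\infty\le(2q)^j$ for $j\le q$, where the last derivative is understood almost everywhere.

On an interval of length $w_i$, the $i$-th factor of $g$ therefore differs from its midpoint Taylor polynomial of degree $q-1$ by at most

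$$\frac1{q!}\Big(\frac{2q}{\ell_i}\Big)^q\Big(\frac{w_i}2\Big)^q\le\Big(\frac{e\,w_i}{\ell_i}\Big)^q\le2^{-q}.$$

On each cell, $g$ is thus within $(1+2^{-q})^d-1\le2d\,2^{-q}$ of a polynomial whose integral over that cell is the same under $\mu$ and $\nu$. On the rest of the cube, $g$ vanishes. Hence $|\mu(g)-\nu(g)|\le4d\,2^{-q}=\xi$. Both (F1) and (F2) at $(a,\ell)$ pass from $\nu$ to $\mu$ with slack $\omega+\xi$.

*Step 4: some cell $B_0$ is inactive.* Then $\prod_i\min\{1,\ell_i/12\}\le\mathrm{vol}(B_0)<\tau$. So $k(\ell)\ge1$ and $k(2\ell)=k(\ell)-1$.

We first check that

$$\theta_\nu(B)\le\tau D\quad\text{for every cell }B.\tag{9}$$

This is immediate for $d\ge2$. For $d=1$, (8) shows that every point of $[0,1]$ to the left of $B^*$ is smaller than $a-5\ell\le a-\Delta$. Inequality (6) applies to $\nu$, which is $\omega$-faithful to $\eta$. It gives $\nu(\text{left of }B^*)\le2\eta(Z\le a)+\kappa$. In the same way, $\nu(\text{right of }B^*)\le2\eta(Z\ge a)+\kappa$. Substituting into the definition of $\theta_\nu$ proves (9).

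Since $B_0$ is inactive, (8) and (9) give $\nu(g_{a,2\ell})\le\nu(B_0^*)\le\tau D$. Now apply (F1) for $\nu$ at the *doubled* scale:

$$\eta(C_{a,2\ell})\le\nu(g_{a,2\ell})+(k(\ell)-1)\,\tau D+\omega\le k(\ell)\,\tau D+\omega.\tag{10}$$

Because $C_{a,\ell}\subseteq C_{a,2\ell}$ and $\mu(g)\ge0$, this proves (F1) for $\mu$ at $(a,\ell)$.

It remains to prove (F2). By (10), $0\le\eta(g)\le k(\ell)\tau D+\omega$. An active cell $B$ has $\mu(B)=\nu(B)\le\nu(B_0^*)\le\tau D$. An inactive cell has $\mu(B)\le\tau D$ by (7) and (9). Hence $0\le\mu(g)\le49^d\tau D$. Since $k(\ell)\ge1$,

$$|\eta(g)-\mu(g)|\le\max\{\eta(g),\mu(g)\}\le49^dk(\ell)\,\tau D+\omega .$$

In this case the slack does not grow at all. ∎

### Proof of Theorem 5.5

By induction, all iterates at $s$ are supported on $R(s)$. Each $\eta_0(s)$ is $0$-faithful to itself, so $\hat\eta_0(s)$ is $\xi$-faithful to it by Lemma 5.4. Applying Lemmas 5.2 and 5.4 in turn shows that $\hat\eta_t(s)$ is $(t+1)\xi$-faithful to $\eta_t(s)$. The condition on the slack holds throughout, because $J^d(T+1)\xi\le\kappa/2$.

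Lemma 5.3 now gives closeness, inequality (3) and the rank error. Lemma 4.2 gives the sizes, since $J=O(\log(1/\Delta))$ and $q=O_d(\log(T/\Delta))$.

For CVaR, let $(\mu,\mu')$ be either ordering of $\eta_t(s)$ and $\hat\eta_t(s)$. Choose a maximizer $b$ in the definition of $\mathrm{CVaR}_\alpha(\mu)$ with $\mu(Z<b)\le\alpha$. By (3),

$$\mathrm{CVaR}_\alpha(\mu)-\mathrm{CVaR}_\alpha(\mu')\le\frac{|L_1(\mu,b)-L_1(\mu',b)|}\alpha\le C_1\Big(\epsilon^2+\frac\Delta\alpha\Big).$$

Finally, the whole cube is always active, and composition with $\mathcal B_{r,\gamma}$ does not raise the degree of a polynomial. Part 3 follows by induction. ∎

### Proof of Theorem 5.6

Updating all states of one layer in parallel writes the procedure as $nH$ updates of the form (1). The exact iterates end at the return distributions of the empirical model. Let $\tilde F$ be the resulting distribution function at the given $(h,s)$.

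We use the permutation argument of Hoeffding (1963). Permute the $n$ samples of each step and state independently and uniformly. For $i=1,\dots,n$, generate a trajectory from $(h,s)$ that always uses the $i$-th sample of the state it visits, and let $Z_i$ be its return. Unconditionally, the $Z_i$ are independent with distribution function $F$. Conditionally on the data, each trajectory follows the empirical model, because it visits each layer only once. Therefore, for every $c$,

$$\tilde F(c)=\mathbb E\Big[\frac1n\sum_i\mathbf 1\{Z_i\le c\}\ \Big|\ \text{data}\Big].$$

By Jensen's inequality, the moment generating function of $n\tilde F(c)$ is at most that of a binomial variable with parameters $n$ and $F(c)$. The multiplicative Chernoff bounds then show that each of

$$\tilde F(b-\Delta)\ge(1-\epsilon)F(b-\Delta),\qquad\tilde F(b+\Delta)\le(1+\epsilon)F(b+\Delta)$$

fails with probability at most $e^{-np\epsilon^2/3}\le\delta/2$. Theorem 5.5 gives

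$$\frac{\tilde F(b-\Delta)-\Delta}{1+\epsilon}\le\hat F(b)\le(1+\epsilon)\tilde F(b+\Delta)+\Delta .$$

The claim follows from $\frac{1-\epsilon}{1+\epsilon}\ge1-2\epsilon$ and $(1+\epsilon)^2\le1+3\epsilon$. ∎

### Proof of Theorem 5.7

We proceed backward from $\delta_0$ at step $H+1$. Let $\bar\eta(s')$ be the distribution decoded at step $h+1$, averaged over the action chosen by $\pi$. For $x=(s,a)$, let $\nu_x=[\mathbb P_h\bar\eta](x)$. Let $\mathcal I$ be the set of intervals that are active for at least one $\nu_x$.

*Step 1: $\mathcal I$ is small.* At most $(J+1)/\tau$ intervals are active because of their length. For the others, fix a length, a residue modulo $169$, and one of the two sides in (4), say the left. List the corresponding intervals from left to right as $B_1,B_2,\dots$, with witnesses $x_1,x_2,\dots$.

Put $f_i(x)=\nu_x(B_i^*)\ge0$. Then $f_i=\mathbb P_hV_i$ for $V_i(s')=\bar\eta(s')(B_i^*)$, so $f_i$ is the difference of the members $r_h+\mathbb P_hV_i$ and $r_h$ of $\mathcal F$. The neighborhoods are disjoint, so (4) gives

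$$f_i(x_i)>\tau\Big(\sum_{j<i}f_j(x_i)+\kappa\Big).$$

Split the indices into $\lceil\log_2(1/(\tau\kappa))\rceil$ classes, on each of which $f_i(x_i)\in(\lambda,2\lambda]$ for some $\lambda\ge\tau\kappa$. Restrict to one class, of size $n$. Then

$$\sum_i\sum_{j<i}f_j(x_i)\le2n\lambda/\tau.$$

Keep each index independently with probability $u=\tau/4$. Call a kept index $j$ *bad* if the sum of $f_j(x_i)$ over kept $i>j$ exceeds $\lambda$. By Markov's inequality, the expected number of bad indices is at most $2nu^2/\tau=nu/2$. So some outcome has at least $nu/2=n\tau/8$ kept indices that are not bad.

List these indices in decreasing order. For each such $j$, the values of $f_j$ at the earlier points of the list have $\ell_1$ norm at most $\lambda$, hence $\ell_2$ norm at most $\lambda$, while $f_j(x_j)>\lambda$. By the definition of the eluder dimension, $n\le8d_E/\tau$. Summing over lengths, residues, sides and classes gives

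$$|\mathcal I|=O\Big(\frac{d_EJ}\tau\log\frac1{\tau\kappa}\Big)=\tilde O(d_E/\epsilon).$$

*Step 2: representation and decoding.* For $B\in\mathcal I$ and $0\le j<q$, let $V_{B,j}(s')=\int_Bz^j\,d\bar\eta(s')\in[0,1]$. The list for step $h$ consists of $\mathcal I$, the function $r_h$, and the $q|\mathcal I|$ functions $r_h+\mathbb P_hV_{B,j}$.

Their values at $x$ determine all the numbers $\int_Bz^jd\nu_x$. To decode, choose any distribution on $[0,(H-h)/H]$ with these local moments and shift it by $r_h(x)$. Such a distribution exists, since $\nu_x$ is one. Every such distribution is a compression of $\nu_x$, since $\mathcal I$ contains all intervals that are active for $\nu_x$.

The whole recursion thus consists of at most $2H$ updates of the form (1), interleaved with compressions. The error bounds of Theorem 5.5 were proved for arbitrary compressions, so the decoded distribution is $(\epsilon,\Delta)$-close to $\eta_h^\pi(s,a)$. ∎
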